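# A multiscale ℓ₁ penalty for every design with a diagonally dominant inverse Gram matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-rank designs that satisfy the non-strict irrepresentable condition for all supports and signs, as the change-point design does. These are the designs whose $p\times p$ Gram matrix $\Sigma$ has a diagonally dominant inverse. We prove that every such $\Sigma$ has a sparse approximate square root: a matrix $D$ with $O(\log^4p)$ nonzero entries per column and $\Sigma\preceq D'D\preceq O(\log^2p)\,\Sigma$. Nothing is assumed on the eigenvalues or on the graph of $\Sigma^{-1}$. A randomized algorithm finds $D$ in a number of real operations almost linear in the number of nonzero entries of $\Sigma^{-1}$. For $K$-sparse coefficients and sub-Gaussian noise, least squares with the penalty $\|D\beta\|_1$ then has squared prediction error $O(\sigma^2K\log^5p)$ with high probability. A thresholding variant reaches $O(\sigma^2K\log^3p)$, and is computed from the least-squares coefficients in almost linear time. For Gaussian covariates with a known covariance of this type, $O(K\log^5p)$ observations suffice for stable recovery.

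*Key words and phrases.* Change-point estimation, irrepresentable condition, ℓ₁-type penalty, graph Laplacian, sparse approximate inverse.

## 1. Introduction

Multiple change-point estimation is the search for the few places where a quantity that should stay constant does not. On a line, this quantity is the level of a signal. On a network it may be a flow, conserved at all nodes except a few leaks or sources. Both problems are instances of the model
$$Y=X\beta^\star+\varepsilon, \tag{1}$$
where $X$ is an $n\times p$ matrix with highly correlated columns and $\beta^\star$ has at most $K$ nonzero entries.

Harchaoui and Lévy-Leduc (2010) treated the line in this way, with $X$ the lower triangular matrix of ones $X_n$. Their aim was to replace an $\ell_0$ constraint by an $\ell_1$ penalty, gaining a subquadratic running time while losing only logarithms in the rate. They also found that the general theory of the Lasso does not cover their design. Its sparse eigenvalues degenerate, and the irrepresentable condition of Zhao and Yu (2006) fails because a strict inequality becomes an equality.

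Their total variation estimator is now known to be almost optimal when the change-points are well separated (Dalalyan et al., 2017; Lin et al., 2017; Guntuboyina et al., 2020). Without separation it can lose a power of $n$ (Fan and Guan, 2018). On the line, this is repaired by penalizing the Haar coefficients of the signal (Donoho and Johnstone, 1994). The Haar transform preserves the Euclidean norm, and one change-point affects only $O(\log n)$ coefficients.

Kelner et al. (2021) asked which designs can be repaired by such a change of penalty. With $\Sigma$ the covariance of the covariates, they constructed a penalty whose cost grows linearly with the treewidth of the graph of $\Sigma^{-1}$. They also proved that every graph of large treewidth carries a design for which all penalties $\|D\beta\|_1$ perform poorly.

We show that the equality found by Harchaoui and Lévy-Leduc identifies a class on which the repair is always possible, whatever the treewidth. If the irrepresentable inequality holds non-strictly for all supports and signs, then there is a matrix $D$ such that
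$$\Sigma\preceq D'D\preceq C\log^2p\;\Sigma,\qquad\text{with at most } C\log^4p \text{ nonzero entries in each column.} \tag{2}$$
Every weighted network thus has a substitute for the Haar transform.

Statement (2) is also a result of numerical linear algebra: every positive definite diagonally dominant matrix has a sparse factored approximate inverse of polylogarithmic quality. Such preconditioners are classical for regular families of meshes (Bramble et al., 1990), and are sought for general matrices without a guarantee of this kind (Kolotilina and Yeremin, 1993). The fast solvers for general graphs represent the inverse by a recursion (Spielman and Teng, 2014), by a chain of sparse matrices (Peng and Spielman, 2014), or by triangular systems (Kyng et al., 2016). We know of no earlier result giving a single sparse factor. Our proof uses none of these solvers.

The plan is as follows. Section 2 describes the class of designs and the construction of $D$. Section 3 states the factorization theorem and its statistical consequences. Section 4 presents the enhanced construction that gives the exponent 2 in (2), together with a lower bound. Section 5 concludes, and the proofs are collected in Section 6.

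## 2. Methodology

Throughout, $p\ge2$, the letter $C$ denotes absolute constants, and $\preceq$ is the positive semidefinite order. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Running times count exact real operations, including square roots, logarithms and random draws.

### 2.1. From change-point estimation to diagonally dominant designs

Let $\Sigma$ be positive definite and put $\Theta=\Sigma^{-1}$. For a fixed design, $\Sigma=X'X$. Consider the condition
$$\|\Sigma_{\bar{\mathcal A}\mathcal A}(\Sigma_{\mathcal A\mathcal A})^{-1}\varsigma\|_\infty\le1\quad\text{for all }\mathcal A\subset\{1,\dots,p\}\text{ and }\varsigma\in\{-1,1\}^{\mathcal A}. \tag{3}$$
As recalled in the Appendix, it is equivalent to diagonal dominance:
$$\kappa_i:=\Theta_{ii}-\sum_{j\ne i}|\Theta_{ij}|\ge0,\qquad i=1,\dots,p. \tag{4}$$
With $\varsigma_{ij}=\operatorname{sign}\Theta_{ij}$, the quadratic form of $\Theta$ is then a sum of squares,
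$$f'\Theta f=\sum_{i<j}|\Theta_{ij}|(f_i+\varsigma_{ij}f_j)^2+\sum_i\kappa_if_i^2. \tag{5}$$

For example, take a connected network with $p+1$ nodes and $n$ oriented edges, and let $Z$ be its incidence matrix with one row removed. The electrical flow with injections $\beta$ is $X\beta$, where $X=Z'(ZZ')^{-1}$. Model (1) then describes noisy measurements of a flow that is conserved at most nodes. Here $\Theta=ZZ'$ satisfies (4) and has $O(n)$ nonzero entries, and the least-squares coefficients are $ZY$. When the network is a path, $X=X_n$.

We reduce (4) to a weighted graph by the doubling device of Gremban (1996). On the vertex set $\{0,\pm1,\dots,\pm p\}$, draw

- the edges $\{i,-\varsigma_{ij}j\}$ and $\{-i,\varsigma_{ij}j\}$, with weight $|\Theta_{ij}|/2$, whenever $i<j$ and $\Theta_{ij}\neq0$;
- the edges $\{i,0\}$ and $\{-i,0\}$, with weight $\kappa_i/2$, whenever $\kappa_i>0$.

Choose a root in each connected component, taking $0$ in its own component, and merge all roots into one. We obtain a connected graph with weights $c_{uv}$ and $N\le2p$ non-root vertices. It has at most $2m\le2p^2$ edges, where $m$ is the number of nonzero entries of $\Theta$.

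Let $L$ be its Laplacian with the root removed, which is positive definite. A matrix $F$ with $N$ rows is viewed as a vector-valued function on the vertices that vanishes at the root. Its energy is
$$\mathcal E(F)=\operatorname{tr}(F'LF)=\sum_{\text{edges }uv}c_{uv}\|F(u)-F(v)\|^2.$$
Finally, let $R$ be the $p\times N$ matrix defined by $(Rg)_i=\{g(i)-g(-i)\}/2$. We check in the Appendix that
$$RL^{-1}R'=\Sigma,\qquad R'\Theta R\preceq L. \tag{6}$$

### 2.2. Construction of the penalty

Give the edges nonnegative lengths, and let $\rho$ be the shortest-path distance. List the vertices as $v_0,\dots,v_N$, with the root first and the others in uniformly random order. Put
$$\rho_i(v)=\min_{j\le i}\rho(v,v_j),\qquad \rho_{-1}(v)=\infty,\qquad \iota_v(r)=\min\{i:\rho(v,v_i)\le r\}.$$
Thus $\iota_v(r)$ is the index of the first listed vertex within distance $r$ of $v$. We call $i$ a *record* of $v$ if $\rho_i(v)<\rho_{i-1}(v)$. Every value of $\iota_v$ is a record of $v$. For $0\le j<i\le N$, define the *atom*
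$$\varphi_{ij}(v)=\int_0^\infty\mathbf 1\{\iota_v(r)=i,\ \iota_v(2r)=j\}\,\frac{dr}{r}. \tag{7}$$

One family of atoms captures a fraction of the energy of any function whose increments match the edge lengths. We therefore take the lengths from what the earlier families have failed to capture, and repeat. The parameters are
$$\nu=\lceil C_0\log p\rceil,\qquad\eta=(600\nu)^{-2},\qquad T=\lceil4\eta^{-1}\log(2p)\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

> **Initialization.** Compute a spanning tree of maximum weight. Let $F_0(v)$ have one coordinate for each tree edge $e$, equal to $c_e^{-1/2}$ if $e$ lies between $v$ and the root, and to $0$ otherwise.
>
> **For** $t=1,\dots,T$:
>
> (a) *Test vectors.* Compute $G=F_{t-1}\Gamma$, where $\Gamma$ is a new standard Gaussian matrix with $\nu$ columns.
>
> (b) *Distances.* Give each edge $uv$ the length $\|G(u)-G(v)\|$, and draw a new random order. Declare failure if some vertex has more than $\nu$ records.
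>
> (c) *Atoms.* Let the columns of $\Phi_t$ be the nonzero atoms (7), scaled to have energy one.
>
> (d) *Update.* Set $F_t=\{I-\Phi_t\Phi_t'L/(4\nu)\}F_{t-1}$, stored as an unexpanded product.
>
> **Output.** With $\Phi=[\Phi_1,\dots,\Phi_T]$, return $D=\nu^{-1/2}(R\Phi)'$.

Table 1. Construction of the penalty matrix.

Several ingredients are borrowed. Records are the least-element lists of Cohen (1997), and the maps $\iota_v$ underlie the tree embeddings of Fakcharoenphol et al. (2004). Sparse Lipschitz decompositions of a similar kind are used to approximate transportation costs (Li, 2020; Rozhoň et al., 2022). Passing from distances to other norms by repeated reweighting is an idea of Räcke (2008) and Englert and Räcke (2009). Test vectors are used in bootstrap multigrid (Brandt et al., 2011), and our potential function resembles that of Khandekar et al. (2009).

## 3. Theoretical results

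Section 3.1 states the factorization theorem. Sections 3.2 and 3.3 apply it to fixed and to random designs.

### 3.1. Sparse factorization

We say that a matrix $D$ with $p$ columns is *$(s,\alpha)$-adapted* to $\Sigma$ if

**(D1)** each column of $D$ has at most $s$ nonzero entries;

**(D2)** $\Sigma\preceq D'D\preceq\alpha\Sigma$;

**(D3)** each row $d'$ of $D$ satisfies $d'\Theta d\le\alpha/s$.

Zero rows are discarded, so $D$ has at most $ps$ rows. Condition (D3) controls the noise in each coefficient.

**Theorem 1.** *Let $\Theta$ be a symmetric positive definite $p\times p$ matrix satisfying (4), with $m$ nonzero entries. Each of the following algorithms returns, with probability at least $1-1/p$, a matrix that is $(s,\alpha)$-adapted to $\Sigma=\Theta^{-1}$ with $s\le C\log^4p$.*

*(i) The algorithm of Table 1 gives $\alpha\le C\log^3p$ in $O(m\log^8p)$ operations.*

*(ii) Its enhanced version, described in Section 4, gives $\alpha\le C\log^2p$ in $O(m\log^{14}p)$ operations.*

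The proof is given in Section 6. None of these bounds depends on the sizes of the entries of $\Theta$.

By (D2), the iteration $x\leftarrow x+\alpha^{-1}D'D(y-\Theta x)$ contracts the error in the $\Theta$-norm by the factor $1-1/\alpha$. Theorem 1 therefore contains the almost linear solvability of diagonally dominant systems, due to Spielman and Teng (2014), with three sparse matrix-vector products per step.

Two extensions are immediate. First, suppose that $\Delta\Theta\Delta$ satisfies (4) for a positive diagonal matrix $\Delta$. If $D$ is adapted to its inverse, then $D\Delta$ is adapted to $\Sigma$ with the same parameters. This covers all walk-summable precision matrices, including those with nonpositive off-diagonal entries (see Kelner et al., 2020). The running times apply once $\Delta$ is given. Second, if $c^{-1}\Sigma\preceq\Sigma_1\preceq\Sigma$, a matrix that is $(s,\alpha)$-adapted to $\Sigma$ is $(s,c\alpha)$-adapted to $\Sigma_1$.

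From now on, $D$ is a fixed $(s,\alpha)$-adapted matrix, $K\ge1$, $\delta\in(0,1)$, and
$$\omega=\sqrt{\alpha/s},\qquad\Omega(\beta)=\omega\|D\beta\|_1,\qquad\tau=\sigma\sqrt{2\log(2ps/\delta)}.$$

### 3.2. Estimation of the means

We work under the following assumption.

**(A1)** The matrix $X$ is deterministic, $X'X=\Sigma$, and $\mathbb E\exp(v'\varepsilon)\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^n$.

**Proposition 2.** *Assume (A1), and let $Y=u^\star+\varepsilon$ for an arbitrary $u^\star\in\mathbb R^n$. Let $\hat\beta$ minimize $\|Y-X\beta\|^2+2\tau\,\Omega(\beta)$. With probability at least $1-\delta$,*
$$\|X\hat\beta-u^\star\|^2\le\min_{\beta\in\mathbb R^p}\left\{\|X\beta-u^\star\|^2+4\alpha^2\tau^2\|\beta\|_0\right\}.$$

With the matrix of Theorem 1(ii) and $\delta=1/p$, the error in model (1) is $O(\sigma^2K\log^5p)$. Neither the positions nor the sizes of the nonzero coefficients are restricted, and $K$ need not be known.

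A faster and more accurate estimator applies the $\ell_1$ penalty directly to the coefficients $Db$, where $b=\Theta X'Y$ is the least-squares solution. Let $z$ be obtained by soft-thresholding $Db$ at level $\omega\tau$. Starting from $b_0=b$, compute
$$b_{r+1}=b_r+\alpha^{-1}\Theta D'(z-Db_r), \tag{8}$$
and let $\tilde\beta$ be the iterate of index $\lceil\alpha\log p\rceil$.

**Proposition 3.** *Assume (A1) and model (1), with $\|\beta^\star\|_0\le K$. With probability at least $1-\delta$,*
$$\|X(\tilde\beta-\beta^\star)\|^2\le9\alpha\tau^2K,$$
*and the support of every row of $D$ whose coefficient survives the thresholding meets the support of $\beta^\star$. Given $\Theta$, $D$ and $b$, computing $\tilde\beta$ takes $O\{\alpha(m+ps)\log p\}$ operations.*

For flows on any network, we thus obtain the error $O(\sigma^2K\log^3p)$ in $O(n\log^{14}p)$ operations, including the construction of $D$. The identity design satisfies (4), and its minimax risk in Gaussian noise has order $\sigma^2K\log(ep/K)$. The rate is therefore optimal over the class up to logarithmic factors.

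### 3.3. Recovery of the coefficients from few observations

We now allow $n$ to be much smaller than $p$.

**(A2)** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$.

**Proposition 4.** *Assume (A2) and model (1), with $\|\beta^\star\|_0\le K$ and $n\ge256\,\alpha^2K\log(2ps/\delta)$. If $\sigma>0$, let $\hat\beta$ minimize $\|Y-X\beta\|^2+8\sqrt n\,\tau\,\Omega(\beta)$. If $\sigma=0$, let $\hat\beta$ minimize $\Omega(\beta)$ subject to $X\beta=Y$. With probability at least $1-3\delta$,*
$$\|\Sigma^{1/2}(\hat\beta-\beta^\star)\|\le48\,\alpha\tau\sqrt{K/n}. \tag{9}$$
*In particular, recovery is exact when $\sigma=0$.*

Under (4), identity (5) gives $\Theta\preceq2\operatorname{diag}(\Theta)$. Hence (9) implies
$$|\hat\beta_j-\beta_j^\star|\le t_j:=68\,\alpha\tau\sqrt{K\Theta_{jj}/n}\quad\text{for all }j.$$
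If every nonzero coefficient satisfies $|\beta^\star_j|>2t_j$, thresholding $\hat\beta_j$ at $t_j$ recovers the support and the signs.

*Discussion and related works.* By Theorem 1 and Proposition 4, every walk-summable covariance admits an $\ell_1$ penalty that succeeds with $O(K\log^5p)$ observations. This includes the Gaussian free field on any weighted graph.

The construction of Kelner et al. (2021) needs of the order of $Kw\log^3p$ observations at treewidth $w$. This is polynomial in $p$ on a planar grid and exceeds $p$ on an expander. It applies, however, without diagonal dominance and requires only the graph, whereas ours requires $\Theta$. Their lower bound shows that diagonal dominance cannot be replaced by sparsity of $\Theta$: for some $\Theta$ supported on a grid, every penalty $\|D\beta\|_1$ needs a power of $p$ observations at $K=O(\log p)$.

Kelner et al. (2020) treat an unknown covariance when the covariates and the response are jointly walk-summable, and obtain a squared error of order $\sigma^2\sqrt{K\log p/n}$. The square of (9) decreases as $1/n$, with no restriction on $\beta^\star$ other than sparsity.

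Once an adapted matrix is available, Propositions 2 to 4 follow from standard arguments for thresholding and for penalties of analysis type (Donoho and Johnstone, 1994; Hütter and Rigollet, 2016). The new step is Theorem 1.

## 4. An enhanced version of the construction

One logarithm can be removed by a second pass, in which the product of Table 1 is replaced by a matrix exponential. This is the matrix multiplicative weights method (Arora and Kale, 2016).

First run Table 1, and define
$$P=\frac{\Phi\Phi'}{4\nu T},\qquad Q=\sum_{i=0}^{4T-1}(I-PL)^iP.$$
The operator $Q$ approximates $L^{-1}$ within a factor two. Write $L=UU'$, where $U$ is the weighted incidence matrix, and put $q=2T^2$ and $B_0=0$.

For $t=1,\dots,T$, perform steps (a) to (c) with $F_{t-1}$ replaced by
$$\widetilde F_{t-1}=(I-B_{t-1}L/q)^{q/2}\,QU.$$
Call the resulting matrix of atoms $\Psi_t$, and set $B_t=B_{t-1}+\Psi_t\Psi_t'/(4\nu)$. All these operators are applied through their sparse factors. The output is
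$$D=(\eta\nu T)^{-1/2}(R\Psi)',\qquad\Psi=[\Psi_1,\dots,\Psi_T].$$

At most one further logarithm could be removed from $\alpha$, as the change-point design itself shows.

**Proposition 5.** *If $D$ is $(s,\alpha)$-adapted to $X_n'X_n$ for some $s$, then $\alpha\ge\pi^{-1}\log n$.*

## 5. Conclusion and prospects

The change-point design satisfies the irrepresentable condition only in its non-strict form. We have shown that this property, required for all supports and signs, is enough for a suitable $\ell_1$ penalty to reach the $\ell_0$ prediction rate up to logarithms, with no eigenvalue condition. The reason is that inverses of diagonally dominant matrices have sparse approximate square roots.

Several questions remain. The best value of $\alpha$ over the class lies between $\log p$ and $\log^2p$ in order. Our estimators are not sparse in general, and we have not derived optimal localization rates on networks. For random designs, it would be useful to learn the penalty from the same small sample. Finally, the constants and exponents in the running times are large, and we make no claim about practical speed.

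## 6. Proofs

We begin with two lemmas on a single round of the construction.

**Lemma 6.** *Fix the edge lengths. With probability at least $1-N(N+1)2^{-\nu}$, every vertex has at most $\nu$ records. In that case the atoms are finite and vanish at the root, and at most $2\nu$ of them are nonzero at any vertex. The atoms and their energies can be computed, or failure detected, in $O(m\nu\log p)$ operations.*

*Proof.* Fix $v$ and rank the non-root vertices by their distance to $v$, breaking ties in a fixed way. If $i\ge1$ is a record, then $v_i$ has the lowest rank among $v_1,\dots,v_i$. For a uniform permutation, these last events are independent with probabilities $1/i$. Their number $\xi$ thus satisfies
$$\mathbb E\,2^\xi=\prod_{i=1}^N(1+1/i)=N+1.$$
The vertex $v$ has at most $\xi+1$ records. Markov's inequality and a union bound give the first claim.

The function $\iota_v$ is nonincreasing and takes at most $\nu$ values. Hence $r\mapsto(\iota_v(r),\iota_v(2r))$ takes at most $2\nu$ values. Its two coordinates agree for small and for large $r$, so the integrals (7) are finite. At the root they always agree.

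To find the records we use the method of Cohen (1997). For $i=0,\dots,N$, run Dijkstra's algorithm from $v_i$, scanning only the vertices $v$ with $\rho(v,v_i)<\rho_{i-1}(v)$. This finds all such vertices, since by the triangle inequality every vertex on a shortest path from $v_i$ to one of them has the same property. Each vertex is scanned once per record, for a total of $O(m\nu\log p)$ operations.

The atoms at $v$ are read from its list of records. Their energies are obtained by sorting the pairs $(i,j)$ and merging the lists at the two ends of each edge, within the same bound. □

**Lemma 7.** *Let $F$ be a matrix with $N$ rows. Suppose that, for some $a>0$, each edge $uv$ has a length between $a\|F(u)-F(v)\|$ and $16a\|F(u)-F(v)\|$. Suppose also that each vertex has at most $\nu$ records. Let the columns of $\Phi_\circ$ be the nonzero atoms scaled to energy one, and put*
$$M=\frac{L^{1/2}\Phi_\circ\Phi_\circ'L^{1/2}}{4\nu},\qquad H=L^{1/2}F.$$
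*Then $0\preceq M\preceq I$ and $\operatorname{tr}(H'MH)\ge\eta\|H\|_F^2$.*

*Proof.* The atoms do not change when all lengths are multiplied by a constant, so we take $a=1$. Then $\|F(u)-F(v)\|\le\rho(u,v)$ for all pairs of vertices, and $\rho(u,v)\le16\|F(u)-F(v)\|$ on edges.

*Upper bound.* For an atom $\varphi$ and any $g\in\mathbb R^N$, the Cauchy–Schwarz inequality gives
$$(\varphi'Lg)^2\le\mathcal E(\varphi)\sum_{uv:\ \varphi(u)\ne\varphi(v)}c_{uv}\{g(u)-g(v)\}^2.$$
By Lemma 6, each edge occurs in this sum for at most $4\nu$ atoms. Thus $\|\Phi_\circ'Lg\|^2\le4\nu\,g'Lg$, which is $M\preceq I$.

*Reconstruction of $F$.* Fix $v$ and let $h(r)=F(v_{\iota_v(r)})$. For small $r$, the vertex $v_{\iota_v(r)}$ is at distance zero from $v$, so $h(r)=F(v)$. For large $r$ it is the root, so $h(r)=0$. Therefore, for $r_0$ small and $r_1$ large,
$$\int_{r_0}^{r_1}\{h(r)-h(2r)\}\frac{dr}r=\int_{r_0}^{2r_0}h(r)\frac{dr}r-\int_{r_1}^{2r_1}h(r)\frac{dr}r=F(v)\log2.$$
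Splitting the left-hand side according to the value of $(\iota_v(r),\iota_v(2r))$ yields
$$F(v)\log2=\sum_{j<i}\varphi_{ij}(v)\,w_{ij},\qquad w_{ij}=F(v_i)-F(v_j). \tag{10}$$

*Energy of the terms.* We have $\iota_v(r)=i$ exactly when $\rho_i(v)\le r<\rho_{i-1}(v)$. So the integral (7) is taken over the set $I_{ij}(v)$ of $r>0$ such that
$$\max\{\rho_i(v),\rho_j(v)/2\}\le r<\min\{\rho_{i-1}(v),\rho_{j-1}(v)/2\}.$$
Both endpoints are finite and 1-Lipschitz in $v$. The symmetric difference of $I_{ij}(u)$ and $I_{ij}(v)$ therefore has Lebesgue measure at most $2\rho(u,v)$, even if one of the two sets is empty.

If $r$ belongs to either set, some vertex is within $r$ of $v_i$ and within $2r$ of $v_j$. Hence $\|w_{ij}\|\le\rho(v_i,v_j)\le3r$, and
$$\|w_{ij}\|\,|\varphi_{ij}(u)-\varphi_{ij}(v)|\le6\rho(u,v).$$
At most $4\nu$ atoms vary along a given edge, so
$$\sum_{j<i}\|w_{ij}\|^2\mathcal E(\varphi_{ij})\le144\nu\sum_{uv}c_{uv}\rho(u,v)^2\le144\cdot256\,\nu\,\mathcal E(F). \tag{11}$$

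*Lower bound.* Take the energy inner product of (10) with $F$. Summing over the nonzero atoms and using the Cauchy–Schwarz inequality,
$$\mathcal E(F)\log2=\sum\langle w_{ij},F'L\varphi_{ij}\rangle\le\Big\{\sum\|w_{ij}\|^2\mathcal E(\varphi_{ij})\Big\}^{1/2}\|\Phi_\circ'LF\|_F.$$
Together with (11), this gives
$$\operatorname{tr}(H'MH)=\frac{\|\Phi_\circ'LF\|_F^2}{4\nu}\ge\frac{(\log2)^2}{(384\nu)^2}\,\mathcal E(F)\ge\eta\|H\|_F^2.\qquad\square$$

*Proof of Theorem 1.* **Probability of success.** Condition on the past of a given round, in either pass, and let $F$ be the matrix multiplied by $\Gamma$ in step (a). The squared length of the edge $uv$ is $\|F(u)-F(v)\|^2$ times a $\chi^2_\nu$ variable. By Chernoff's bound, this variable lies in $[\nu/4,4\nu]$ except with probability $2e^{-\nu/4}$.

By Lemma 6, outside an event of probability $10p^2e^{-\nu/4}$, every vertex has at most $\nu$ records and all lengths are proportional to the increments of $F$ within a factor 4. There are at most $2T=O(\nu^2\log p)$ rounds. For $C_0$ large enough, they all succeed with probability at least $1-1/p$. We work on this event.

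**Part (i).** Let $L_0\preceq L$ be the Laplacian of the spanning tree with the root removed. The matrix $F_0$ is the inverse of the map sending a function to its increments along the tree edges, multiplied by $c_e^{1/2}$. Thus $F_0F_0'=L_0^{-1}\succeq L^{-1}$.

Since the tree has maximum weight, all edges on the tree path between the ends of an edge $uv$ have weight at least $c_{uv}$. Hence $c_{uv}\|F_0(u)-F_0(v)\|^2\le N$, and $\mathcal E(F_0)\le4p^3$.

Put $H_t=L^{1/2}F_t$ and $M_t=L^{1/2}\Phi_t\Phi_t'L^{1/2}/(4\nu)$. Then $H_t=E_tH_0$, where $E_t=(I-M_t)\cdots(I-M_1)$. By Lemma 7, $(I-M_t)^2\preceq I-M_t$ and $\|H_t\|_F^2\le(1-\eta)\|H_{t-1}\|_F^2$. As $H_0H_0'\succeq I$, we obtain
$$\|E_T\|_F^2\le\|H_T\|_F^2\le4p^3e^{-\eta T}\le1/4. \tag{12}$$

We now pass from the product to a sum, by a variant of the noncommutative union bound of Sen (2012). Fix $x$ and set $e_t=x-E_tx$, with $e_0=0$. Then $e_t=M_tx+(I-M_t)e_{t-1}$. Convexity of the square, applied coordinatewise in an eigenbasis of $M_t$, gives
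$$\|e_t\|^2\le x'M_tx+e_{t-1}'(I-M_t)e_{t-1}\le x'M_tx+\|e_{t-1}\|^2.$$
By (12), $\|e_T\|\ge\|x\|/2$. Hence $I/4\preceq\sum_tM_t\preceq TI$, that is,
$$\nu L^{-1}\preceq\Phi\Phi'\preceq4\nu TL^{-1}. \tag{13}$$

Each row of $\Phi$ has at most $2\nu T$ nonzero entries and each row of $R$ has at most two. So (D1) holds with $s=4\nu T$. By (6) and (13), (D2) holds with $\alpha=4T$. Each column of $\Phi$ has energy one, so (6) also gives $d'\Theta d\le1/\nu=\alpha/s$, which is (D3).

Applying $F_0$ to a vector costs $O(N)$ operations, and applying one factor from step (d) costs $O(m+N\nu)$. Over all rounds, step (a) costs $O\{T^2\nu(m+N\nu)\}=O(m\log^8p)$. This dominates the other steps.

**Part (ii).** By (13), the eigenvalues of $L^{1/2}PL^{1/2}$ lie in $[1/(4T),1]$. Those of
$$L^{1/2}QL^{1/2}=I-(I-L^{1/2}PL^{1/2})^{4T}$$
therefore lie in $[1/2,1]$.

Put $S_t=L^{1/2}B_tL^{1/2}$ and $F_t^*=L^{-1/2}e^{-S_t/2}$. Let $t<T$, and suppose by induction that $0\preceq S_t\preceq tI$. For $0\le x\le T$ we have $e^{-x-1/2}\le(1-x/q)^q\le e^{-x}$. Moreover,
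$$L^{1/2}\widetilde F_t\widetilde F_t'L^{1/2}=(I-S_t/q)^{q/2}(L^{1/2}QL^{1/2})^2(I-S_t/q)^{q/2}.$$
It follows that
$$\tfrac19F_t^*(F_t^*)'\preceq\widetilde F_t\widetilde F_t'\preceq F_t^*(F_t^*)'.$$
The lengths used in round $t+1$ are thus proportional to the increments of $F_t^*$ within a factor 12.

Apply Lemma 7 to $F_t^*$. The matrix $M=S_{t+1}-S_t$ satisfies $0\preceq M\preceq I$, which continues the induction, and $\operatorname{tr}(Me^{-S_t})\ge\eta\operatorname{tr}e^{-S_t}$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$. Combined with $e^{-M}\preceq I-M/2$, it gives
$$\operatorname{tr}e^{-S_{t+1}}\le(1-\eta/2)\operatorname{tr}e^{-S_t}.$$
Hence the smallest eigenvalue of $S_T$ is at least $\eta T/2-\log(2p)\ge\eta T/4$, and
$$\eta\nu TL^{-1}\preceq\Psi\Psi'\preceq4\nu TL^{-1}.$$
As in part (i), conditions (D1) to (D3) follow, now with $s=4\nu T$ and $\alpha=4/\eta=O(\log^2p)$.

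Applying $\widetilde F_t$ to a vector costs $O\{q(m+N\nu T)\}$ operations. This is done $\nu T$ times, for a total of $O(m\log^{14}p)$. □

For a set $J$ of rows of $D$, write $\Omega_J(h)=\omega\|(Dh)_J\|_1$, and let $\bar J$ be its complement.

**Lemma 8.** *(a) There is a matrix $W$ with columns of norm at most $\omega$ such that $\Sigma^{1/2}=WD$. Consequently, if $\mathbb E\exp(v'\zeta)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$, then with probability at least $1-\delta$,*
$$|\zeta'\Sigma^{1/2}h|\le\tau\,\Omega(h)\quad\text{for all }h.$$
*(b) Let $J$ be the support of $D\beta$. For all $h$,*
$$\Omega(\beta)-\Omega(\beta+h)\le\Omega_J(h)-\Omega_{\bar J}(h),\qquad\Omega_J(h)\le\alpha\|\beta\|_0^{1/2}\|\Sigma^{1/2}h\|.$$

*Proof.* Take $W=\Sigma^{1/2}(D'D)^{-1}D'$. The column associated with a row $d'$ of $D$ is $\{\Sigma^{1/2}(D'D)^{-1}\Sigma^{1/2}\}\Theta^{1/2}d$. The matrix in braces has operator norm at most one by (D2), and $\|\Theta^{1/2}d\|\le\omega$ by (D3). A union bound over at most $ps$ columns gives $\|W'\zeta\|_\infty\le\omega\tau$ with probability at least $1-\delta$. This proves (a).

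The first claim of (b) is the triangle inequality. For the second, (D1) gives $|J|\le s\|\beta\|_0$, and (D2) gives
$$\Omega_J(h)\le\omega|J|^{1/2}\|Dh\|\le\omega(\alpha|J|)^{1/2}\|\Sigma^{1/2}h\|.\qquad\square$$

*Proof of Proposition 2.* The columns of $X\Theta^{1/2}$ are orthonormal, so Lemma 8(a) applies to $\zeta=\Theta^{1/2}X'\varepsilon$. With probability at least $1-\delta$, we have $|\varepsilon'Xh|\le\tau\Omega(h)$ for all $h$.

Fix $\beta$ and put $h=\hat\beta-\beta$. By the first-order condition at $\hat\beta$, the criterion at $\beta$ exceeds its minimum by at least $\|Xh\|^2$. Expanding the squares and using Lemma 8(b),
$$\begin{aligned}\|X\hat\beta-u^\star\|^2-\|X\beta-u^\star\|^2&\le2\varepsilon'Xh+2\tau\{\Omega(\beta)-\Omega(\hat\beta)\}-\|Xh\|^2\\&\le4\tau\alpha\|\beta\|_0^{1/2}\|Xh\|-\|Xh\|^2\\&\le4\alpha^2\tau^2\|\beta\|_0.\qquad\square\end{aligned}$$

*Proof of Proposition 3.* With $\zeta$ as above, $b-\beta^\star=\Theta^{1/2}\zeta$. By (D3) and a union bound, $\|D(b-\beta^\star)\|_\infty\le\omega\tau$ with probability at least $1-\delta$. On this event, $z$ vanishes wherever $D\beta^\star$ does, which proves the claim on supports. There are at most $Ks$ other coordinates, each with error at most $2\omega\tau$. Thus $\|z-D\beta^\star\|\le2\tau\sqrt{\alpha K}$.

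Let $\bar\beta=(D'D)^{-1}D'z$. Since $D\bar\beta$ is the projection of $z$ on the range of $D$,
$$\|D(\bar\beta-\beta^\star)\|\le2\tau\sqrt{\alpha K},\qquad\|D(b-\bar\beta)\|\le\|Db-z\|\le\tau\sqrt{\alpha p}.$$
By (8),
$$D(b_{r+1}-\bar\beta)=(I-\alpha^{-1}D\Theta D')\,D(b_r-\bar\beta).$$
On the range of $D$, the eigenvalues of $D\Theta D'$ lie in $[1,\alpha]$ by (D2). After $\lceil\alpha\log p\rceil$ steps we therefore have $\|D(\tilde\beta-\bar\beta)\|\le\tau\sqrt\alpha$. Finally,
$$\|X(\tilde\beta-\beta^\star)\|\le\|D(\tilde\beta-\beta^\star)\|\le3\tau\sqrt{\alpha K}.$$
Each step of (8) costs $O(m+ps)$ operations. □

*Proof of Proposition 4.* Write $X=\Xi\Sigma^{1/2}$, with $\Xi$ a standard Gaussian matrix. We use the following result of Gordon (1988). If $\mathcal V$ is a set of unit vectors and $g\sim\mathcal N(0,I)$, then with probability at least $1-e^{-x^2/2}$,
$$\inf_{v\in\mathcal V}\|\Xi v\|\ge\sqrt{n-1}-\mathbb E\sup_{v\in\mathcal V}g'v-x.$$

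Let $\mathcal V$ consist of the unit vectors $\Sigma^{1/2}h$ with $\Omega(h)\le4\alpha\sqrt K$. Since $\Sigma^{1/2}=WD$, the expected supremum is at most $4\alpha\sqrt{2K\log(2ps)}$. Take $x=\sqrt{2\log(1/\delta)}$. By the assumption on $n$, the two subtracted terms add up to at most $(5\sqrt2/16)\sqrt n$. So, with probability at least $1-\delta$,
$$\|Xh\|\ge\tfrac12\sqrt n\,\|\Sigma^{1/2}h\|\quad\text{whenever}\quad\Omega(h)\le4\alpha\sqrt K\,\|\Sigma^{1/2}h\|. \tag{14}$$

Let $h=\hat\beta-\beta^\star$, and let $J$ be the support of $D\beta^\star$. If $\sigma=0$, then $Xh=0$ and, by Lemma 8(b), $\Omega_{\bar J}(h)\le\Omega_J(h)$. Thus (14) applies and $h=0$.

If $\sigma>0$, then $\|\varepsilon\|\le2\sigma\sqrt n$ except with probability $e^{-n/2}\le\delta$. Given $\varepsilon$, the vector $\Xi'\varepsilon$ is $\mathcal N(0,\|\varepsilon\|^2I)$. Lemma 8(a) then gives $|\varepsilon'Xh|\le2\sqrt n\,\tau\Omega(h)$, outside a further event of probability $\delta$. Comparing the criterion at $\hat\beta$ and at $\beta^\star$ yields
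$$\|Xh\|^2\le\sqrt n\,\tau\{12\,\Omega_J(h)-4\,\Omega_{\bar J}(h)\}.$$
In particular $\Omega(h)\le4\Omega_J(h)$, so (14) applies by Lemma 8(b). We obtain
$$\tfrac n4\|\Sigma^{1/2}h\|^2\le12\sqrt n\,\tau\alpha\sqrt K\,\|\Sigma^{1/2}h\|,$$
which is (9). □

*Proof of Proposition 5.* Here $p=n$ and $f'\Theta f=\sum_{i=1}^n(f_i-f_{i+1})^2$, with $f_{n+1}=0$. Let a row $d'$ of $D$ have $k_d$ nonzero entries. Each of them is at most $k_d$ steps to the left of a zero, so $d_j^2\le k_d\,d'\Theta d$. Hence $\|d\|^2\le k_d^2\,d'\Theta d$, and by (D3),
$$d'\Theta^{1/2}d\le\|d\|\,(d'\Theta d)^{1/2}\le k_d\,\alpha/s.$$
Summing over the rows and using (D1) and (D2),
$$\operatorname{tr}\Theta^{-1/2}=\operatorname{tr}(\Theta^{1/2}\Sigma)\le\operatorname{tr}(\Theta^{1/2}D'D)\le n\alpha.$$
The eigenvalues of $\Theta$ are $4\sin^2\{(2j-1)\pi/(4n+2)\}$ for $j=1,\dots,n$. Therefore
$$\operatorname{tr}\Theta^{-1/2}\ge\frac{2n+1}\pi\sum_{j=1}^n\frac1{2j-1}\ge\frac n\pi\log n.\qquad\square$$

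## Appendix

*Equivalence of (3) and (4).* This fact is essentially known, and is related to the positive cone condition of Efron et al. (2004). If $\mathcal A$ contains every index except $j$, then $\Sigma_{j\mathcal A}(\Sigma_{\mathcal A\mathcal A})^{-1}=-\Theta_{j\mathcal A}/\Theta_{jj}$. Maximizing over the signs shows that (3) implies (4).

Conversely, $f=\Sigma_{\cdot\mathcal A}(\Sigma_{\mathcal A\mathcal A})^{-1}\varsigma$ is the unique minimizer of $f'\Theta f$ subject to $f_{\mathcal A}=\varsigma$. Truncation to $[-1,1]$ is odd and 1-Lipschitz, so under (4) it does not increase (5). It also preserves the constraint. By uniqueness, $\|f\|_\infty\le1$.

*Proof of (6).* Consider the graph before its roots are merged. The map $v\mapsto-v$ preserves the weights. By (5), the odd function taking the values $f_i$ at the vertices $i=1,\dots,p$ has energy $f'\Theta f$. By convexity, the odd part of any function $g$ has no more energy than $g$. This gives $R'\Theta R\preceq L$.

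Every component $\mathcal C$ satisfies $\mathcal C=-\mathcal C$. Otherwise $\mathbf 1_{\mathcal C}-\mathbf 1_{-\mathcal C}$ would be a nonzero odd function of zero energy, although $\Theta$ is positive definite. Given $f$, subtract from its odd extension, on each component, the value at the root of that component. The resulting function $g$ vanishes at the roots and satisfies $Rg=f$ and $g'Lg=f'\Theta f$. Therefore, for every $\beta$,
$$\beta'RL^{-1}R'\beta=\sup_g\{2\beta'Rg-g'Lg\}=\sup_f\{2\beta'f-f'\Theta f\}=\beta'\Sigma\beta.$$

## References

Arora, S. and S. Kale (2016). A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM 63*.

Bramble, J., J. Pasciak, and J. Xu (1990). Parallel multilevel preconditioners. *Mathematics of Computation 55*.

Brandt, A., J. Brannick, K. Kahl, and I. Livshits (2011). Bootstrap AMG. *SIAM Journal on Scientific Computing 33*.

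Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences 55*.

Dalalyan, A., M. Hebiri, and J. Lederer (2017). On the prediction performance of the Lasso. *Bernoulli 23*.

Donoho, D. and I. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika 81*.

Efron, B., T. Hastie, I. Johnstone, and R. Tibshirani (2004). Least angle regression. *Annals of Statistics 32*.

Englert, M. and H. Räcke (2009). Oblivious routing for the $L_p$-norm. In *FOCS*.

Fakcharoenphol, J., S. Rao, and K. Talwar (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences 69*.

Fan, Z. and L. Guan (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics 46*.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer.

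Gremban, K. (1996). *Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems.* Ph.D. thesis, Carnegie Mellon University.

Guntuboyina, A., D. Lieu, S. Chatterjee, and B. Sen (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Annals of Statistics 48*.

Harchaoui, Z. and C. Lévy-Leduc (2010). Multiple change-point estimation with a total variation penalty. *Journal of the American Statistical Association 105*.

Hütter, J.-C. and P. Rigollet (2016). Optimal rates for total variation denoising. In *COLT*.

Kelner, J., F. Koehler, R. Meka, and A. Moitra (2020). Learning some popular Gaussian graphical models without condition number bounds. In *NeurIPS*. arXiv:1905.01282.

Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2021). On the power of preconditioning in sparse linear regression. In *FOCS*. arXiv:2106.09207.

Khandekar, R., S. Rao, and U. Vazirani (2009). Graph partitioning using single commodity flows. *Journal of the ACM 56*.

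Kolotilina, L. and A. Yeremin (1993). Factorized sparse approximate inverse preconditionings I. Theory. *SIAM Journal on Matrix Analysis and Applications 14*.

Kyng, R., Y. T. Lee, R. Peng, S. Sachdeva, and D. Spielman (2016). Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*.

Li, J. (2020). Faster parallel algorithm for approximate shortest path. In *STOC*.

Lin, K., J. Sharpnack, A. Rinaldo, and R. J. Tibshirani (2017). A sharp error analysis for the fused lasso, with application to approximate changepoint screening. In *NeurIPS*.

Peng, R. and D. Spielman (2014). An efficient parallel solver for SDD linear systems. In *STOC*.

Räcke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*.

Rozhoň, V., C. Grunau, B. Haeupler, G. Zuzic, and J. Li (2022). Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. In *STOC*.

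Sen, P. (2012). Achieving the Han–Kobayashi inner bound for the quantum interference channel. In *ISIT*.

Spielman, D. and S.-H. Teng (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications 35*.

Zhao, P. and B. Yu (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research 7*.
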